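# A DIMENSION-FREE BOUND ON THE PRICE OF CONSISTENT MODEL SELECTION IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

In fixed dimension, consistent model selection forces the maximal scaled risk of the resulting estimator to diverge. We ask how much risk has to be given up in general. The setting is Gaussian regression with known variance, quadratic loss, and any finite family of linear submodels. We prove, nonconstructively, that any estimator and any selection rule can be merged into one randomized procedure that reports a model and an estimate within that model. At every parameter value, its risk is at most $1+\eta$ times that of the given estimator, plus a term of order $\log^2(1/\varepsilon)$ as $\varepsilon\to0$. Its selection error is at most $\varepsilon$ plus eight times the error of the given rule when the noise variance is inflated by a factor $1+s^2$. The additive term depends on $\eta$ and $s$, but not on the dimension, the design, the number of models, or the estimator. When the only restricted model is the origin, the root minimax risk over an arbitrary parameter set rises by at most $\kappa\log(1/\varepsilon)+4$ noise standard deviations, and the constant $\kappa\approx0.318$ is best possible. For small $\varepsilon$ we find the order of this price in every dimension. With many models, the variance inflation cannot be dropped.

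## 1. INTRODUCTION

In this paper we study what it costs, in terms of estimation risk, to identify the correct model with high probability. We consider a researcher who has two procedures at hand. One is an estimator with a satisfactory risk function, for example least squares after AIC, a shrinkage estimator, or a model average. The other is a rule, such as BIC, that is good at finding the most parsimonious true model. The researcher would like to report a single model, and an estimate obeying its restrictions, without losing the merits of either procedure.

Leeb and Pötscher (2005, Proposition C.1) and Yang (2005) showed that something must be lost: after consistent selection the maximal scaled risk diverges, although that of unrestricted least squares stays bounded. Leeb and Pötscher (2008) extended this to all sparse estimators. For a scalar normal mean, trade-offs of this kind were quantified by Bickel (1983) and Brown and Low (1996). These results leave open how severe the conflict can be when there are many parameters and the standard of comparison is much better than least squares. That question bears on whether model selection has a decision-theoretic justification, an issue raised in Remark 4.1 of Leeb and Pötscher (2005).

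The positive results known to us concern particular procedures or parameter sets. Ding, Tarokh, and Yang (2018) survey combinations of consistency with pointwise efficiency. Van der Pas and Grünwald (2018) combine consistency with the minimax rate, up to an iterated logarithm, for two nested exponential families. Ndaoud (2019) studies the interplay of estimation and support recovery for sparse vectors. Sample splitting also helps when the estimator's risk is stable under an increase in the noise level; see Remark 4.1.

We compare entire risk functions and impose no condition on the estimator. For Gaussian errors with known variance and quadratic loss, our findings are as follows. Throughout, $L=\log(1/\varepsilon)$, where $\varepsilon$ is the allowance for selection error.

1. Any risk function can be matched up to a factor $1+\eta$ and an additive term of order $L^2$. At the same time one inherits the consistency of any selection rule that tolerates a slightly larger noise variance. The bound involves neither the dimension nor the number of models (Theorem 1).
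2. For such a rule and a fixed variance inflation, consistency therefore costs a factor $1+o(1)$ and an additive term that can be made to diverge arbitrarily slowly, however fast the dimension grows (Corollary 2).
3. The square in $L^2$ is necessary. If the only restricted model is the origin of $\mathbb R^d$ and $\varepsilon$ is small, the worst-case increase in root minimax risk has order $\min\{L,\sqrt L+(dL)^{1/4}\}$. It is asymptotic to $\sqrt{2L}$ in low dimensions and to $\kappa L$ in high dimensions (Theorem 3).
4. With many models, no dimension-free bound of this form holds if the selection rule is assessed only at the nominal variance (Proposition 4).

Section 2 introduces the framework and an example. Section 3 states the results, Section 4 collects remarks, and Section 5 concludes. Proofs are in the Appendixes.

## 2. THE FRAMEWORK AND AN ILLUSTRATIVE EXAMPLE

We observe
$$y=\mu+\sigma\xi,\qquad \xi\sim N(0,I_n),$$
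with $\mu\in\mathbb R^n$ unknown and $\sigma>0$ known. We write $\mathbb P_\mu$ for the corresponding probability, and $\mathbb P^s_\mu$ when $\sigma^2$ is replaced by $(1+s^2)\sigma^2$.

The restricted models form a finite family $\mathcal M$ of proper linear subspaces, and $U=\mathbb R^n$ stands for imposing no restriction. In regression, $\mu=X\theta$ and the models are spanned by subsets of the columns of $X$. The number of columns may exceed $n$. A *selector* is a measurable, possibly randomized, rule with values in $\mathcal M\cup\{U\}$.

Let $|\cdot|$ be the Euclidean norm. Let $\|x\|^2=x'Wx$, where $W$ is symmetric positive definite with eigenvalues at most one.[1] The risk of an estimator $\delta=\delta(y)$ is
$$R(\delta,\mu)=\mathbb E_\mu\|\delta-\mu\|^2 .$$
The orthogonal projections onto $M$ with respect to $\|\cdot\|$ and $|\cdot|$ are denoted by $\Pi_M$ and $P_M$, respectively. With $\phi$ and $\Phi$ the standard normal density and distribution function, put
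$$\kappa=\max_{x\in\mathbb R}\frac{\phi(x)}{2\sqrt{\Phi(x)}}\approx0.318 .$$

The following informal calculation explains this constant. A rigorous counterpart is given in Appendix B. Let $\sigma=1$ and $W=I$, and require the estimator to equal zero with probability $1-\varepsilon$ when $\mu=0$. In one dimension this calls for a threshold near $\sqrt{2L}$, and the maximal root risk is about as large. This is the behavior of Hodges' estimator.

Now suppose that $\mu$ is either zero or $a$ times one of the $n$ coordinate vectors, where $\log n=a^2/2+xa$. The likelihood ratio of the uniform mixture of these alternatives against the origin is $n^{-1}\sum_j\exp(ay_j-a^2/2)$. If the signal is in the first coordinate, that coordinate contributes $\exp(a(\xi_1-x))$, and the others together contribute a quantity of order one. The signal can thus be located roughly when $\xi_1>x$, which gives a risk of about $a^2\Phi(x)$.

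Under the constraint at the origin, a nonzero estimate has to wait until the likelihood ratio reaches about $1/\varepsilon$, that is, until $\xi_1>x+L/a$. For $\log a\ll L\ll a$, the root risk rises by about
$$a\left(\sqrt{\Phi(x+L/a)}-\sqrt{\Phi(x)}\right)\approx \frac{\phi(x)}{2\sqrt{\Phi(x)}}\,L .$$
The price can therefore be as large as $\kappa L$. We shall see that, up to an additive constant, no parameter set in any dimension is worse.

## 3. THE PRICE OF SELECTION

### 3.1. Arbitrary Estimators and Arbitrary Selectors

**THEOREM 1.** *In the framework of Section 2, let $\delta$ be any estimator and $\hat M$ any selector. Let $0<\varepsilon<1$, $\eta>0$, $s>0$, and*
$$c=(\kappa+4/s)\log(1/\varepsilon)+4+13/s .$$
*There is a randomized selector $\tilde M$ such that $\tilde\delta=\Pi_{\tilde M}\delta$ satisfies*
$$R(\tilde\delta,\mu)\le(1+\eta)R(\delta,\mu)+(1+\eta^{-1})c^2\sigma^2\qquad\text{for all }\mu\in\mathbb R^n, \tag{1}$$
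*and*
$$\mathbb P_\mu(\tilde M\ne M)\le\varepsilon+8\,\mathbb P^s_\mu(\hat M\ne M)\qquad\text{for all }M\in\mathcal M\cup\{U\},\ \mu\in M. \tag{2}$$
*Suppose further that $W=I$. The refitted estimator $\check\delta$, equal to $P_{\tilde M}y$ if $\tilde M\ne U$ and to $\delta$ otherwise, then satisfies*
$$R(\check\delta,\mu)\le R(\tilde\delta,\mu)+\sigma^2\left(\bar k(\mu)^{1/2}+4/s\right)^2 \tag{3}$$
*for all $\mu$, where $\bar k(\mu)=\sum_{M\in\mathcal M}\dim(M)\,\mathbb P^s_\mu(\hat M=M)$.*

Both risks in (1) are evaluated at the actual variance $\sigma^2$. The inequality holds at every $\mu$, including the sample-size-dependent values near a restricted model at which pointwise asymptotics is misleading.

**COROLLARY 2.** *Let all ingredients of Theorem 1 depend on $n$. Let $0<s_n\le1$ and $\omega_ns_n^2\to\infty$. There are $\eta_n\to0$ and $\varepsilon_n\to0$ such that the procedure of Theorem 1 satisfies, for all large $n$,*
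$$R(\tilde\delta,\mu)\le(1+\eta_n)R(\delta,\mu)+\omega_n\sigma^2\qquad\text{for all }\mu .$$
*Moreover, $\mathbb P_{\mu_n}(\tilde M=M_n)\to1$ along every sequence $\mu_n\in M_n$ for which $\mathbb P^{s_n}_{\mu_n}(\hat M=M_n)\to1$.*

To see this, put $t_n=\omega_ns_n^2$, $\eta_n=t_n^{-1/2}$, and $\log(1/\varepsilon_n)=t_n^{1/8}$, and use $c\le17(L+1)/s_n$.

For fixed $s_n$, any $\omega_n\to\infty$ is allowed. The results cited in the introduction show that a bounded $\omega_n$ is not possible in general. The ratio of the two risks is at most $1+o(1)$ wherever $R(\delta,\mu)/\sigma^2$ grows faster than $\omega_n$.

Whenever $\tilde M$ equals the true restricted model $M$, the estimator $\check\delta$ is least squares in $M$. It thus has the oracle property along the sequences in the corollary for which $M_n\ne U$. If $W=I$ and $\delta$ is itself least squares in a selected model that contains $M$, then $P_M\delta=P_My$, and no refitting is needed.

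As an illustration, take $W=I$ and let $\mathcal M$ consist of the proper coordinate subspaces. Let $\delta$ be SLOPE with Benjamini–Hochberg weights at a fixed level in $(0,1)$. When $k/n\to0$, its maximal risk over $k$-sparse vectors is $(2+o(1))\sigma^2k\log(n/k)$, which is the minimax risk (Su and Candès, 2016). Let $\hat M$ threshold the coordinates at $\sigma\sqrt{2(1+s_n^2)\log n}$, and take $s_n=(\log n)^{-1/4}$ and $\omega_n=(\log n)^{3/4}$.

Then $\bar k(\mu)\le k+o(1)$, so $\check\delta$ retains the exact minimax constant without knowledge of $k$. By a union bound, it also has the oracle property when the nonzero means exceed $(1+\zeta)\sigma(\sqrt{2\log n}+\sqrt{2\log k})$ in absolute value, for any fixed $\zeta>0$. No property of SLOPE other than its risk has been used.

### 3.2. The Exact Price for One Restricted Model

Let $\sigma=1$, $W=I$, and $n=d$. For a set $\Theta\subseteq\mathbb R^d$ containing the origin, let
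$$r(\Theta)=\inf_\delta\sup_{\mu\in\Theta}R(\delta,\mu).$$
Let $r_\varepsilon(\Theta)$ be the same infimum over possibly randomized estimators with $\mathbb P_0(\delta\neq0)\le\varepsilon$. Define
$$\Delta(d,\varepsilon)=\sup_\Theta\left(\sqrt{r_\varepsilon(\Theta)}-\sqrt{r(\Theta)}\right).$$
Let $\Delta^*(d,\varepsilon)$ be the supremum over star-shaped sets only, that is, sets with $t\Theta\subseteq\Theta$ for $0\le t\le1$.

**THEOREM 3.**

1. *For all $d$ and $\varepsilon$, we have $\Delta(d,\varepsilon)\le\kappa L+4$.*
2. *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for all $d$ and all $\varepsilon\le\varepsilon_0$,*
$$c_1\le\frac{\Delta(d,\varepsilon)}{\min\{L,\ \sqrt L+(dL)^{1/4}\}}\le c_2 .$$
3. *As $\varepsilon\to0$, we have $\Delta(d,\varepsilon)\sim\sqrt{2L}$ if $d/L\to0$, and $\Delta(d,\varepsilon)\sim\kappa L$ if $d/L^3\to\infty$.*
4. *As $\varepsilon\to0$, we have $\Delta^*(d,\varepsilon)\sim\sqrt{2L}$ uniformly in $d$.*

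Hodges' example thus describes the worst case in low dimensions, and for star-shaped sets in all dimensions. For general sets the price grows with $d$ until $d$ is of order $L^3$, after which its order no longer changes. The proof also shows that, for each fixed $\eta$, the additive term in (1) cannot be replaced by a dimension-free term of order $o(L^2)$.

### 3.3. Can the Variance Inflation Be Dropped?

With one restricted model, Theorem 3 needs no variance inflation. With many models, setting $s=0$ in (2) is incompatible with any dimension-free bound.

**PROPOSITION 4.** *Let $\sigma=1$ and $W=I$. For all $C,\eta>0$ there is an $\varepsilon\in(0,1)$ with the following property. For every $T<\infty$ there are $n$, a finite family $\mathcal M$ of lines, a selector $\hat M$, and an estimator $\delta$ such that no selector $\tilde M$ and estimator $\tilde\delta\in\tilde M$ satisfy both*
$$R(\tilde\delta,\mu)\le(1+\eta)R(\delta,\mu)+T\qquad\text{for all }\mu$$
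*and*
$$\mathbb P_\mu(\tilde M\ne M)\le\varepsilon+C\,\mathbb P_\mu(\hat M\ne M)\qquad\text{for all }M\in\mathcal M,\ \mu\in M .$$

## 4. REMARKS

**Remark 4.1.** One can split a Gaussian observation into two independent, noisier copies (Nemirovski, 2000), estimate with the first, and test with the second. We use this device for part 4 of Theorem 3. It gives an explicit procedure and an additive term of order $L$, but it compares with the risk of the estimator at a *larger* noise level. For minimax risks over star-shaped sets this does little harm, by scaling. Part 3 shows that the resulting bound is false for general sets, so Theorem 1 needs a different argument.

**Remark 4.2.** The variance inflation serves only to give the selector a margin. For a nonrandomized $\hat M$, one can instead apply Proposition A.1 with
$$\rho_M(y)=\min\{1,\operatorname{dist}(y,\{\hat M\ne M\})/(\tau\sigma)\}.$$
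Then $\tilde M\in\{\hat M,U\}$, and (1) holds with $c=(\kappa+4/\tau)L+4+16/\tau$. For $\mu\in M\in\mathcal M$, the selection error is at most $\varepsilon$ plus the probability that $y$ lies within distance $\tau\sigma$ of $\{\hat M\ne M\}$.

**Remark 4.3.** For a given prior, our procedure retains a model unless a suitably normalized Bayes factor against it exceeds $1/\varepsilon$. The key step is a differential inequality for the risk as this threshold varies. The passage from priors to all parameter values uses a separation argument, and we do not provide an algorithm.

Several ingredients are borrowed. The normalization is in the spirit of conditioning on selection (Fithian, Sun, and Taylor, 2014). Smoothing a discrete rule by Gaussian noise to obtain a margin is familiar from Cohen, Rosenfeld, and Kolter (2019). The lower bound uses random coding, as in Shannon (1957) and Han and Verdú (1993). Asymptotic links between detection and estimation, and abrupt transitions like the one in Section 2, appear in Banks et al. (2018) and Niles-Weed and Zadik (2020).

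**Remark 4.4.** Nothing here justifies naive inference after selection. A diverging $\omega_n$ can be negligible relative to the total risk and still dominate the variance of a single coefficient. The findings of Leeb and Pötscher (2005) on coverage probabilities and on estimating sampling distributions are unaffected.

## 5. CONCLUSION

In the Gaussian linear model with known variance, the conflict between selection and estimation admits a bound that does not involve the size of the problem. If the selector tolerates some additional noise, every risk function can be nearly reproduced by a procedure that inherits its consistency. In the worst case the additive cost has order $\log^2(1/\varepsilon)$, whereas Hodges' example suggests $\log(1/\varepsilon)$.

We have not treated unknown variance or non-Gaussian errors, and we do not claim that the dependence on $s$ is optimal. Finding computable procedures that attain (1) for general estimators is a natural next problem.

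## NOTES

1. The choice $W=I$ gives prediction loss. If $X$ has full column rank, a suitable $W$ gives $\|X\hat\theta-X\theta\|^2=\lambda_{\min}(X'X)|\hat\theta-\theta|^2$.

## APPENDIX A: PROOF OF THEOREM 1

By rescaling we may take $\sigma=1$. We use two standard facts.

The first is Stein's (1981) identity $\mathbb E[g(\xi)v'\xi]=\mathbb E[\partial_vg(\xi)]$. It applies when $g$ is absolutely continuous along lines parallel to $v$, and $g$ and $\partial_vg$ grow at most polynomially.

The second follows by combining the inequalities of Talagrand (1996) and Gross (1975). If a law has a bounded Lipschitz density $g$ with respect to $N(0,I_n)$, then there is a coupling of a vector $\xi^*$ having that law with $Z\sim N(0,I_n)$ such that
$$\mathbb E|\xi^*-Z|^2\le\mathbb E\left[\frac{|\nabla g(Z)|^2}{g(Z)}\,\mathbf 1(g(Z)>0)\right]. \tag{A.1}$$

Let $\rho_M:\mathbb R^n\to[0,1]$, $M\in\mathcal M$, be Lipschitz functions with constant $\ell\ge0$ such that the open sets $A_M=\{\rho_M>0\}$ are pairwise disjoint. Put
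$$q_M=\rho_M^4,\qquad c_\ell=(\kappa+4\ell)L+2\sqrt3+16\ell .$$
Let $\mathcal A$ be the set of families $\alpha=(\alpha_M)_{M\in\mathcal M}$ of measurable functions satisfying
$$0\le\alpha_M\le q_M,\qquad \mathbb E_\mu[q_M(y)-\alpha_M(y)]\le\varepsilon\quad\text{for all }\mu\in M. \tag{A.2}$$
Each $\alpha\in\mathcal A$ defines a selector $\tilde M$ that chooses $M$ with probability $\alpha_M(y)$ and $U$ with the remaining probability. Write $R_\alpha(\mu)$ for the risk of $\Pi_{\tilde M}\delta$.

**PROPOSITION A.1.** *For every estimator $\delta$ and every $\eta>0$ there is an $\alpha\in\mathcal A$ with*
$$R_\alpha(\mu)\le(1+\eta)R(\delta,\mu)+(1+\eta^{-1})c_\ell^2\qquad\text{for all }\mu .$$

Define the symmetric matrix $B_M$ by $x'B_Mx=\|x-\Pi_Mx\|^2$. Then $0\preceq B_M\preceq W\preceq I$, and the range of $B_M$ lies in the Euclidean complement $M^\perp$. By Pythagoras' theorem, whenever $R(\delta,\mu)<\infty$,
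$$R_\alpha(\mu)=R(\delta,\mu)+\sum_M\mathbb E_\mu\left[\alpha_M\,(2\mu'B_M\delta-\delta'B_M\delta)\right]. \tag{A.3}$$
We first prove an averaged version of the proposition.

**LEMMA A.2.** *Let $\pi$ be a finitely supported prior with $r=\int R(\delta,\mu)\,d\pi<\infty$. There is an $\alpha\in\mathcal A$ with $\int R_\alpha\,d\pi\le(\sqrt r+c_\ell)^2$.*

**Proof.** The symbols $\mathbb P$ and $\mathbb E$ without subscript refer to the joint law of $\mu\sim\pi$ and $y=\mu+\xi$. Let $m(y)=\mathbb E[\mu\mid y]$, which is bounded.

*Step 1: the test.* Fix $M$ and write $y=x+z$ with $x=P_My$. Let $\Lambda_M(y)$ be the conditional density of $z$ given $x$, relative to the standard normal law on $M^\perp$. It is smooth and positive. The marginal density of $y$ has logarithmic gradient $m(y)-y$, and hence
$$\partial_v\log\Lambda_M(y)=v'm(y)\qquad(v\in M^\perp). \tag{A.4}$$
Put
$$w_M(x)=\mathbb P(y\in A_M\mid x),\qquad F_M(y)=\log\frac{\Lambda_M(y)}{w_M(x)} .$$
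If $w_M(x)=0$, then $x+M^\perp$ misses the open set $A_M$, and we set $F_M=\infty$ there. Define
$$\alpha_M=q_M\mathbf 1(F_M\le L).$$

Under any $\mathbb P_\mu$ with $\mu\in M$, the vector $z$ is standard normal and independent of $x$. Thus $\mathbb E_\mu[\mathbf 1_{A_M}e^{F_M}]\le1$. Markov's inequality gives $\mathbb P_\mu(y\in A_M,F_M>L)\le\varepsilon$, so $\alpha\in\mathcal A$.

Under the joint law, on the other hand, $\mathbb P(y\in A_M,F_M\le t\mid x)\le e^tw_M(x)$, because $\Lambda_M\le e^tw_M$ on this event. The sets $A_M$ are disjoint, so the event $E_t=\bigcup_M\{y\in A_M,F_M\le t\}$ satisfies
$$\mathbb P(E_t)\le\min\{1,e^t\}. \tag{A.5}$$

*Step 2: the cost as a function of the threshold.* Write $h_{M,t}=\mathbf 1(F_M\le t)$ and
$$D(t)=\sum_M\mathbb E[q_Mh_{M,t}\,m'B_Mm],\qquad G(t)=\sum_M\mathbb E[q_Mh_{M,t}\,\mu'B_M\mu].$$
Average (A.3) over $\pi$ and condition on $y$. Since $2m'B_M\delta-\delta'B_M\delta\le m'B_Mm$, we obtain
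$$\int R_\alpha\,d\pi\le r+D(L). \tag{A.6}$$
Conditioning on $y$ again, and using $\sum_Mq_M\le1$ and $B_M\preceq W$, gives
$$G(t)\le D(t)+\mathbb E\|\mu-m\|^2\le D(t)+r. \tag{A.7}$$

Let $v_M=B_M\mu\in M^\perp$. As $B_M^2\preceq B_M$,
$$\sum_M\mathbb E[q_Mh_{M,t}|v_M|^2]\le G(t). \tag{A.8}$$
For $t_1<t_2$ put $H_M=\int_{t_1}^{t_2}h_{M,t}\,dt$. For fixed $\mu$, this function is bounded and Lipschitz along lines parallel to $v_M$. By (A.4), almost everywhere,
$$\partial_{v_M}H_M=-\mathbf 1(t_1<F_M\le t_2)\,v_M'm .$$
Here we use that the derivative of $F_M$ along a line vanishes almost everywhere on each level set. Stein's identity applied to $q_MH_M$ yields
$$\mathbb E_\mu[q_M\mathbf 1(t_1<F_M\le t_2)\,v_M'm]=\mathbb E_\mu[H_M(\partial_{v_M}q_M-q_Mv_M'\xi)].$$
Average over $\pi$, use $\mathbb E[v_M\mid y]=B_Mm$, and sum over $M$. This gives
$$D(t_2)-D(t_1)=\int_{t_1}^{t_2}\bigl(S_1(t)+S_2(t)\bigr)\,dt, \tag{A.9}$$
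where
$$S_1(t)=\sum_M\mathbb E[h_{M,t}\,\partial_{v_M}q_M],\qquad S_2(t)=-\sum_M\mathbb E[h_{M,t}\,q_Mv_M'\xi].$$

*Step 3: bounds valid for all $t$.* We have $|\partial_{v_M}q_M|\le4\ell\sqrt{q_M}\,|v_M|\mathbf 1_{A_M}$. The Cauchy–Schwarz inequality and (A.8) give
$$S_1(t)\le4\ell\sqrt{G(t)}\;\mathbb P(E_t)^{1/2}. \tag{A.10}$$

To bound $S_2$, fix $\mu$ and $M$ with $\bar q=\mathbb E_\mu q_M>0$ and $v_M\ne0$. The remaining terms vanish. Let $e_M=v_M/|v_M|$, and apply (A.1) to $g=q_M(\mu+\cdot)/\bar q$. Since $|\nabla q_M|^2\le16\ell^2q_M\mathbf 1_{A_M}$, the coupling satisfies
$$\mathbb E|\xi^*-Z|^2\le16\ell^2\,\mathbb P_\mu(A_M)/\bar q .$$
The event $J=\{F_M(\mu+\xi^*)\le t\}$ has probability $p=\mathbb E_\mu[q_Mh_{M,t}]/\bar q$. Among events of probability $p$, the quantity $-\mathbb E[\mathbf 1_Je_M'Z]$ is largest for the lower tail of $e_M'Z$. It is therefore at most $\phi(\Phi^{-1}(p))\le2\kappa\sqrt p$. Consequently,
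$$
\begin{aligned}
-\mathbb E_\mu[h_{M,t}q_Me_M'\xi]&=-\bar q\,\mathbb E[\mathbf 1_Je_M'\xi^*]\\
&\le\bar q\sqrt p\left(2\kappa+4\ell\sqrt{\mathbb P_\mu(A_M)/\bar q}\right)\\
&\le(2\kappa+4\ell)\sqrt{\mathbb E_\mu[q_Mh_{M,t}]\;\mathbb P_\mu(A_M)},
\end{aligned}
$$
where the last step uses $\bar q\le\mathbb P_\mu(A_M)$. Multiply by $|v_M|$, sum over $M$, and average over $\pi$. The Cauchy–Schwarz inequality, (A.8), and $\sum_M\mathbb P_\mu(A_M)\le1$ give
$$S_2(t)\le(2\kappa+4\ell)\sqrt{G(t)}. \tag{A.11}$$

*Step 4: a bound that decays as $t\to-\infty$.* Let $Y=\sum_M\rho_M(y)\,e_M'\xi$, with $e_M=0$ if $v_M=0$. At most one summand is nonzero. Stein's identity gives
$$\mathbb E_\mu[q_M(e_M'\xi)^4]=3\,\mathbb E_\mu[q_M(e_M'\xi)^2]+\mathbb E_\mu[(e_M'\xi)^3\,\partial_{e_M}q_M].$$
Since $q_M\le\rho_M^2$ and $|\partial_{e_M}q_M|\le4\ell\rho_M^3$, it follows that
$$\mathbb EY^4\le3\,\mathbb EY^2+4\ell\,\mathbb E|Y|^3 .$$
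The finite number $N=(\mathbb EY^4)^{1/4}$ therefore satisfies $N^2\le3+4\ell N$, so $N\le\sqrt3+4\ell$. Two applications of the Cauchy–Schwarz inequality now give
$$S_2(t)\le\sqrt{G(t)}\,\bigl(\mathbb E[Y^2\mathbf 1_{E_t}]\bigr)^{1/2}\le(\sqrt3+4\ell)\sqrt{G(t)}\;\mathbb P(E_t)^{1/4}. \tag{A.12}$$

*Step 5: integration.* By (A.9), $D$ is locally absolutely continuous. By (A.5), $D(t)\to0$ as $t\to-\infty$. For any $r'>r$, relations (A.5), (A.7), and (A.9)–(A.12) imply, almost everywhere,
$$
\frac{d}{dt}\sqrt{r'+D(t)}\le
\begin{cases}
\tfrac12(\sqrt3+8\ell)\,e^{t/4},&t<0,\\[2pt]
\kappa+4\ell,&t>0 .
\end{cases}
$$
Integrate over $(-\infty,L]$ and let $r'\downarrow r$. We obtain $\sqrt{r+D(L)}\le\sqrt r+c_\ell$, and (A.6) completes the proof. ■

**Proof of Proposition A.1.** Only parameters with $R(\delta,\mu)<\infty$ need to be considered. The set $\mathcal A$ is convex and weak-star compact in $L^\infty(\mathbb R^n)^{\mathcal M}$. By (A.3), each map
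$$\alpha\mapsto\Psi_\mu(\alpha)=R_\alpha(\mu)-(1+\eta)R(\delta,\mu)-(1+\eta^{-1})c_\ell^2$$
is affine and continuous. By compactness, it suffices to find $\alpha$ with $\Psi_{\mu_i}(\alpha)\le0$ for finitely many given points $\mu_1,\dots,\mu_j$.

Suppose there is no such $\alpha$. The compact convex set of vectors $(\Psi_{\mu_i}(\alpha))_{i\le j}$ can then be strictly separated from $(-\infty,0]^j$. The separating vector has nonnegative entries. After normalization it is a prior $\pi$ with $\int\Psi_\mu(\alpha)\,d\pi>0$ for all $\alpha\in\mathcal A$. This contradicts Lemma A.2, because
$$(\sqrt r+c_\ell)^2\le(1+\eta)r+(1+\eta^{-1})c_\ell^2 .\qquad■$$

**Proof of Theorem 1.** Let $Z\sim N(0,I_n)$ be independent of $y$. For $M\in\mathcal M$ put
$$p_M(y)=\mathbb P\bigl(\hat M(y+sZ)=M\mid y\bigr),\qquad\rho_M=\max\{2p_M-1,0\}.$$
Differentiating the normal density shows that $|\nabla p_M|\le1/(s\sqrt{2\pi})$. Thus $\rho_M$ is Lipschitz with constant $\ell=\sqrt{2/\pi}/s<0.8/s$, and $c_\ell\le c$. The sets $\{\rho_M>0\}$ are disjoint because $\sum_Mp_M\le1$. Proposition A.1 now gives (1).

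Next,
$$1-8(1-p_M)\le q_M\le p_M,\qquad\mathbb E_\mu p_M=\mathbb P^s_\mu(\hat M=M).$$
Together with (A.2), this proves (2) for $M\in\mathcal M$. For $M=U$ we have
$$\mathbb P_\mu(\tilde M\ne U)\le\sum_{M\in\mathcal M}\mathbb E_\mu p_M=\mathbb P_\mu^s(\hat M\ne U).$$

Finally, let $W=I$. Since $|P_My-\mu|^2\le|P_M\xi|^2+|P_M\delta-\mu|^2$, we have
$$R(\check\delta,\mu)\le R(\tilde\delta,\mu)+V,\qquad V=\sum_M\mathbb E_\mu[q_M|P_M\xi|^2].$$
By Stein's identity and the Cauchy–Schwarz inequality,
$$V=\sum_M\dim(M)\,\mathbb E_\mu q_M+\sum_M\mathbb E_\mu[(\nabla q_M)'P_M\xi]\le\bar k(\mu)+4\ell\sqrt V .$$
Hence $\sqrt V\le\bar k(\mu)^{1/2}+4\ell$, which proves (3). ■

## APPENDIX B: PROOF OF THEOREM 3

**PROPOSITION B.1.** *Fix $x\in\mathbb R$. Consider any sequence of triples $(d,\varepsilon,a)$ with $a>0$, $L\to\infty$, $a^4\le dL$, and $a^2/2+xa\ge L$. There are finite sets $\Theta\subset\mathbb R^d$ containing the origin such that*
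$$r(\Theta)\le a^2\bigl(\Phi(x)+o(1)\bigr)$$
*and*
$$r_\varepsilon(\Theta)\ge a^2\left(\Phi\Bigl(x+\frac{L-a^4/(2d)-4\sqrt L}{a}\Bigr)-o(1)\right).$$

**Proof.** The assumptions imply $a\to\infty$. Put
$$\gamma=\sqrt L,\qquad h=\frac{a^4}{2d}+2\gamma,\qquad K=\left\lceil\exp(a^2/2+xa-h)\right\rceil .$$
For large $L$ we have $h\le L/2+2\gamma\le L$, and so
$$0\le\log K+h-a^2/2-xa\le\log2 .$$

Draw $\mu_1,\dots,\mu_K$ independently and uniformly from the sphere of radius $a$. Let $\lambda_j(y)=\exp(\mu_j'y-a^2/2)$ be the density of $\mathbb P_{\mu_j}$ with respect to $\mathbb P_0$. Under $\mathbb P_{\mu_j}$, we have $\log\lambda_j\sim N(a^2/2,a^2)$.

A coordinate of a uniform unit vector is symmetric, and its even moments are at most those of $N(0,1/d)$. For $i\ne j$, the quantity $\mathbb E_{\mu_j}\lambda_i=\exp(\mu_i'\mu_j)$ therefore has mean at most $\exp(a^4/(2d))$ over the random points. Define
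$$N_j=\Bigl\{\sum_{i\ne j}\lambda_i(y)>Ke^h\Bigr\}.$$
By Markov's inequality, we can fix the points so that $K^{-1}\sum_j\mathbb P_{\mu_j}(N_j)\le e^{-2\gamma}$. Call $j$ *good* if $\mathbb P_{\mu_j}(N_j)\le e^{-\gamma}$. All but a fraction $e^{-\gamma}$ of the indices are good. Let $\Theta$ consist of the origin and the points with good indices.

For the upper bound, estimate by $\mu_j$, where $j$ is the first index with $\lambda_j>Ke^h$, and by zero if there is no such index. At the origin the risk is at most $a^2e^{-h}$, by Markov's inequality and a union bound. At a good $\mu_j$ it is at most
$$a^2\,\mathbb P_{\mu_j}(\lambda_j\le Ke^h)+4a^2\,\mathbb P_{\mu_j}(N_j)=a^2\bigl(\Phi(x)+o(1)\bigr).$$

For the lower bound, let $\mathbb P_0(\delta\ne0)\le\varepsilon$. The mixture $\bar{\mathbb P}=K^{-1}\sum_j\mathbb P_{\mu_j}$ has density $\Lambda=K^{-1}\sum_j\lambda_j$ with respect to $\mathbb P_0$. Hence
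$$\bar{\mathbb P}(\delta\ne0,\ \Lambda\le e^{L-\gamma})\le e^{-\gamma}.$$
Outside $N_j$, and for large $L$, the inequality $\lambda_j\le Ke^{L-2\gamma}$ implies $\Lambda\le e^{L-2\gamma}+e^h\le e^{L-\gamma}$. Therefore
$$\bar{\mathbb P}(\delta=0)\ge\Phi\Bigl(x+\frac{L-h-2\gamma}{a}\Bigr)-e^{-2\gamma}-e^{-\gamma}.$$
For some good $j$, the probability $\mathbb P_{\mu_j}(\delta=0)$ is at least the right-hand side minus $e^{-\gamma}$. On this event the loss equals $a^2$. ■

**Proof of Theorem 3.** We shall use the inequality
$$a\sqrt{\Phi(z-a)}\le z+1\qquad(a,z\ge0), \tag{B.1}$$
which follows from $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$.

*Part 1.* Apply Proposition A.1 with the single model $\{0\}$, $\rho\equiv1$, and $\ell=0$. Suppose that $\sup_\Theta R(\delta,\mu)\le r'$ with $r'>0$. The choice $\eta=c_0/\sqrt{r'}$ gives $r_\varepsilon(\Theta)\le(\sqrt{r'}+c_0)^2$, where $c_0=\kappa L+2\sqrt3$. Now let $r'\downarrow r(\Theta)$.

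*Upper bounds in parts 2 and 3.* Let $L\ge1$ and $w=2\sqrt{dL}+2L$. Then $\mathbb P_0(|y|^2>d+w)\le\varepsilon$ by Laurent and Massart (2000, Lemma 1). Replacing $\delta$ by $\delta\,\mathbf 1(|y|^2>d+w)$ increases its risk by at most
$$\Gamma=\sup_\mu|\mu|^2\,\mathbb P_\mu(|y|^2\le d+w).$$
Thus $\Delta\le\sqrt\Gamma$.

The variable $|y|^2$ has mean $d+|\mu|^2$ and variance $2d+4|\mu|^2$. Applying Chebyshev's inequality when $|\mu|^2\ge2w$ gives $\Gamma\le\max\{2w,\,4d/w+16\}$. Together with part 1, this proves the upper bound in part 2.

Also, $\mathbb P_\mu(|y|^2\le d+w)\le\Phi(\sqrt{d+w}-|\mu|)$. By (B.1), $\sqrt\Gamma\le\sqrt{d+w}+1$, which is asymptotic to $\sqrt{2L}$ when $d/L\to0$. The other upper bound in part 3 is part 1.

*Upper bound in part 4.* Let $\Theta$ be star-shaped and $\sup_\Theta R(\delta,\mu)\le r'$. With an independent $Z\sim N(0,I_d)$, the vectors $y_1=y+sZ$ and $y_2=y-Z/s$ are independent. Their coordinates have variances $v_1=1+s^2$ and $v_2=1+s^{-2}$. The estimator $\delta_1=\sqrt{v_1}\,\delta(y_1/\sqrt{v_1})$ has risk at most $v_1r'$ on $\Theta$.

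Put $z=\sqrt{2\log(2/\varepsilon)}$. When $\delta_1\ne0$, let $e=\delta_1/|\delta_1|$, and replace $\delta_1$ by zero if $|e'y_2|\le z\sqrt{v_2}$. At the origin, the resulting estimator is nonzero with probability at most $\varepsilon$. Since $|\mu|^2\le|\delta_1-\mu|^2+(e'\mu)^2$, conditioning on $y_1$ and using (B.1) bounds its risk by $v_1r'+v_2(z+1)^2$. The infimum over $s$ is $(\sqrt{r'}+z+1)^2$. Hence $\Delta^*\le z+1$.

*The lower bound $\sqrt{2L}$.* Let $z=\Phi^{-1}(1-\varepsilon)$, so that $z\sim\sqrt{2L}$. Let $\Theta$ be a segment of length $a=z-\sqrt z$ starting at the origin. Then $r(\Theta)\le1$. The Neyman–Pearson lemma, applied to the two endpoints, gives $r_\varepsilon(\Theta)\ge a^2\Phi(z-a)$. Thus, uniformly in $d$,
$$\Delta\ge\Delta^*\ge(1-o(1))\sqrt{2L}. \tag{B.2}$$
This completes part 4 and the first claim of part 3.

*Lower bound in part 2.* Consider any sequence $(d,\varepsilon)$ with $L\to\infty$, and put $a=\min\{L,(dL)^{1/4}\}$. If $a^2<2L$, then (B.2) gives $\Delta\ge(1-o(1))a$. Otherwise, Proposition B.1 with $x=0$ gives
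$$\Delta\ge a\left(\sqrt{\Phi(1/2)}-\sqrt{\Phi(0)}-o(1)\right).$$
In view of (B.2), $\Delta$ is eventually at least an absolute positive constant times $\sqrt L+a$. The sequence was arbitrary, so part 2 follows.

*Lower bound in part 3.* Suppose that $d/L^3\to\infty$. Fix $x\in\mathbb R$ and $\beta>0$, and take $a=L/\beta$. Then $a^4/d=o(L)$, and Proposition B.1 yields
$$\liminf\frac{\Delta(d,\varepsilon)}{L}\ge\frac{\sqrt{\Phi(x+\beta)}-\sqrt{\Phi(x)}}{\beta}.$$
Letting $\beta\downarrow0$ and maximizing over $x$ gives $\kappa$. ■

**Remark B.2.** With $\beta=1$, the last construction gives
$$r_\varepsilon(\Theta)-(1+\eta)r(\Theta)\ge L^2\bigl(\Phi(x+1)-(1+\eta)\Phi(x)-o(1)\bigr).$$
For fixed $\eta$ and sufficiently negative $x$, the coefficient of $L^2$ has a positive limit. This proves the claim about the additive term made after Theorem 3.

## APPENDIX C: PROOF OF PROPOSITION 4

Choose $\varepsilon\in(0,1/2)$ so small that
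$$1-e^{-2\varepsilon}-\varepsilon-6C\varepsilon^{3/2}\ge\varepsilon/2,\qquad24(1+\eta)\varepsilon^{3/2}\le\varepsilon/2. \tag{C.1}$$
For even $n$, define $b>0$ by $n\Phi(-b)=\varepsilon$. Then $b\to\infty$ as $n\to\infty$. Call a vertex of $\{-b,b\}^n$ even or odd according to its number of negative coordinates. Let $\mathcal M$ consist of the lines spanned by the odd vertices.

For either parity, consider the following decoder, known in coding theory as Wagner's rule. Take the vertex with the same signs as $y$. If its parity is wrong, change the sign of the coordinate with the smallest $|y_i|$. Let $\delta$ be the even decoder, and let $\hat M$ be the line spanned by the output of the odd decoder.

Suppose that $\mu$ is a vertex of the decoder's parity. The variables $u_i=y_i\operatorname{sign}(\mu_i)$ are independent $N(b,1)$. Let $N_0$ be the number of negative $u_i$, and let $N$ be the number of coordinates decoded wrongly. There are three cases.

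- If $N_0=0$, then $N=0$.
- If $N_0\ge2$, then $N\le N_0+1\le\frac32N_0(N_0-1)$.
- If $N_0=1$, then $N\le2$. For any $t>0$, an error requires either some $u_i<-t/b$, or distinct $i,j$ with $u_i<0$ and $u_j\le t/b$.

Consequently,
$$\mathbb E_\mu N\le\tfrac32\varepsilon^2+2n\Phi(-b-t/b)+2\varepsilon n\Phi(-b+t/b).$$
By Mills' ratio, the right-hand side converges to $\frac32\varepsilon^2+2\varepsilon e^{-t}+2\varepsilon^2e^t$. Taking $e^{-t}=\sqrt\varepsilon$ shows that $\mathbb E_\mu N\le6\varepsilon^{3/2}$ for large $n$. Thus $\hat M$ errs with probability at most $6\varepsilon^{3/2}$ at every odd vertex, and $R(\delta,\mu)\le24b^2\varepsilon^{3/2}$ at every even vertex.

Now draw $\mu$ uniformly from all vertices. The posterior mean of the product of its signs is $\prod_i\tanh(by_i)$. The Bayes rule for the parity of $\mu$ is therefore the parity of the signs of $y$, and it errs exactly when $N_0$ is odd. For any test of parity, the average error over even vertices plus the average error over odd vertices is hence at least
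$$1-(1-2\varepsilon/n)^n\ge1-e^{-2\varepsilon}.$$

Suppose that $\tilde M$ and $\tilde\delta$ satisfy both inequalities of the proposition. Apply the preceding bound to the test that declares $\mu$ odd when $\tilde M\ne U$. Its error at each odd vertex is at most $\varepsilon+6C\varepsilon^{3/2}$. By (C.1), there is an even vertex $\mu$ with $\mathbb P_\mu(\tilde M\ne U)\ge\varepsilon/2$.

This vertex differs from any odd vertex in $j$ coordinates, with $1\le j\le n-1$. Its squared distance from the corresponding line is $4b^2j(n-j)/n\ge2b^2$. Because $\tilde\delta\in\tilde M$, it follows that
$$b^2\varepsilon\le R(\tilde\delta,\mu)\le(1+\eta)R(\delta,\mu)+T\le b^2\varepsilon/2+T .$$
This is impossible for large $n$, since $b\to\infty$. ■
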